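# A Sharp Convergence Criterion for Partially Projective Algorithms for the Consistent Split Feasibility Problem

Claude

*Autonomous unpublished manuscript*

**Abstract:** We determine exactly when the partially projective three-step algorithm of Bejenaru and Postolache solves the split feasibility problem in Hilbert spaces. It converges weakly to a solution, for every consistent problem and every starting point in $C$, if and only if $\sum_n[\gamma_n(1-\gamma_n)+\alpha_n\beta_n(1-\alpha_n\beta_n)]=\infty$. This is one case of a necessary and sufficient criterion for all algorithms whose steps are built, with bounded depth, from gradient steps of size $2/\|A\|^2$, projections onto $C$ and convex combinations, and end with a projection. For arbitrary parameters, the three-step iterates of a consistent problem weakly approach an orbit of period at most two. We also characterize the consistent problems that need no parameter condition. An example shows that, under the sharp condition, the residuals need not tend to zero.

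**Keywords:** split feasibility problem; CQ algorithm; partially projective algorithm; weak convergence; asymptotic regularity

**MSC:** 47H09; 47H10; 47J25

## 1. Introduction

The split feasibility problem (SFP) of Censor and Elfving [1] asks for a point of a convex set $C$ whose image under a linear operator $A$ lies in a convex set $Q$. Byrne's CQ algorithm [2] solves it by projected gradient steps of size smaller than $2/\|A\|^2$. Its fixed point form has led to many variants. Xu [3] used the Krasnosel'skii–Mann process, and Feng et al. [4] used the three-step TTP process of Thakur et al. [5].

Bejenaru and Postolache [6] proposed a TTP algorithm that works with the limit step size $2/\|A\|^2$ and projects onto $C$ only once per iteration. Their main result ([6], Theorem 4) is its weak convergence on consistent problems. The statement allows arbitrary parameters $\alpha_n,\beta_n,\gamma_n\in(0,1)$, but the proof uses a lemma of Schu [7] that requires $\{\gamma_n\}$ to stay away from $0$ and $1$. We shall see that some restriction is indeed necessary.

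For the Krasnosel'skii–Mann iteration of a single nonexpansive mapping, the right condition is $\sum\lambda_n(1-\lambda_n)=\infty$ (Reich [8]). Divergent series conditions have also been studied for the one-step CQ algorithm [9], and a general theory for compositions of averaged operators is given in [10]. The usual route to such results is to show that the fixed point residual tends to zero and then apply demiclosedness. Other works change the iteration itself, for instance by Tikhonov terms [11] or by randomly skipped projections with a correction term [12]. We know of no necessary and sufficient condition for the algorithm of [6], or for general multi-step procedures at the limit step size.

This paper gives such a condition for consistent problems. It applies to every procedure whose steps are built, with bounded depth, from the gradient step above, the projection onto $C$ and convex combinations, and end with a projection. It is checked by evaluating one polynomial per step at $-1$. We also describe the three-step iterates when the condition fails, and we identify the problems on which it can be dropped. The usual route cannot yield the criterion, because the residual may fail to tend to zero (Example 2).

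Three earlier ideas should be credited. The role of the affine hull in iterated reflections goes back to Motzkin and Schoenberg [13]; see also [14]. Energy arguments that force period two are familiar from symmetric threshold dynamics [15]. Our stopping argument is modeled on those used for unrestricted products of projections, as in Dye and Reich [16].

## 2. Preliminaries

Let $C\subset H_1$ and $Q\subset H_2$ be nonempty closed convex subsets of real Hilbert spaces, and let $A\colon H_1\to H_2$ be a nonzero bounded linear operator. Throughout, the SFP is *consistent*, that is,

$$\Omega=\{x\in C: Ax\in Q\}\neq\emptyset .$$

Put

$$f(x)=\frac{d(Ax,Q)^2}{2\|A\|^2},\qquad S=I-2\nabla f=I-\frac{2}{\|A\|^2}A^*(I-P_Q)A. \tag{1}$$

This is the mapping $S$ of [6], in the form used in the proof of Lemma 6 there. The function $f$ is convex and its gradient is $1$-Lipschitz. The fixed points of $S$ are the minimizers of $f$, so $F(S)=A^{-1}Q$ and $\Omega=C\cap F(S)$.

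**Lemma 1** ([17]). *The mappings $P_C$ and $S$ are nonexpansive. For $x,y\in H_1$ and $p\in C$,*

$$\|P_Cx-p\|^2+\|x-P_Cx\|^2\le\|x-p\|^2, \tag{2}$$

$$f(x)\ge f(y)+\langle\nabla f(y),x-y\rangle+\tfrac12\|\nabla f(x)-\nabla f(y)\|^2. \tag{3}$$

**Lemma 2** ([17,18]). *The following hold in a Hilbert space.*

*(i) If $T$ is a nonexpansive selfmapping of the space, $u_k\rightharpoonup u$ and $\|u_k-Tu_k\|\to0$, then $Tu=u$.*

*(ii) If $\lim\|u_k-z\|$ exists for every $z$ in a nonempty set $Z$, and all weak cluster points of $\{u_k\}$ lie in $Z$, then $\{u_k\}$ converges weakly to a point of $Z$.*

Expanding the square shows that, if $u_k\rightharpoonup u$, then for every $v$

$$\|u_k-v\|^2=\|u_k-u\|^2+\|u-v\|^2+o(1). \tag{4}$$

**Lemma 3.** *Let $a_n,t_n\ge0$ satisfy $\liminf t_n=0$ and $\sum_{n:\,t_n\ge\varepsilon}a_n<\infty$ for every $\varepsilon>0$. Then one can assign to each $n$ an index $n'\ge n$ so that $t_{n'}\to0$ and $\sum_{n\le i<n'}a_i\to0$ as $n\to\infty$.*

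**Proof.** Let $\varepsilon_n>0$ tend to zero so slowly that $\sum_{i\ge n,\ t_i\ge\varepsilon_n}a_i\to0$. Take for $n'$ the first $i\ge n$ with $t_i<\varepsilon_n$. $\square$

## 3. Main Results

We start from the following procedure, in which we also admit the endpoint values of the parameters.

**Algorithm 1** ([6], Algorithm 3). Given $x_0\in C$ and $\alpha_n,\beta_n,\gamma_n\in[0,1]$, compute

$$\begin{aligned}u_n&=(1-\gamma_n)x_n+\gamma_nSx_n,\\ v_n&=(1-\beta_n)u_n+\beta_nSu_n,\\ x_{n+1}&=P_C[(1-\alpha_n)Su_n+\alpha_nSv_n].\end{aligned}$$

To place it in a larger class, we define formal expressions called *schemes*. The identity $I$ is a scheme of depth $0$. If $M$ and $\tilde M$ are schemes of depth at most $j$ and $t\in[0,1]$, then $SM$, $P_CM$ and $(1-t)M+t\tilde M$ are schemes of depth at most $j+1$. For each consistent SFP, a scheme defines a nonexpansive mapping that fixes every point of $\Omega$.

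The *polynomial* $\pi(s)=\sum_k\pi_ks^k$ of a scheme $M$ is obtained by replacing $S$ with the scalar $s$, and $I$ and $P_C$ with $1$. Its coefficients are nonnegative and sum to $1$, and its degree is at most the depth. Put

$$\theta(M)=1-\pi_0,\qquad \omega(M)=\sum_{k\text{ odd}}\pi_k,\qquad \delta(M)=\omega(M)\big(1-\omega(M)\big)=\frac{1-\pi(-1)^2}{4}.$$

The proofs use one more quantity, which weighs the projections made after an odd number of applications of $S$. It is defined by $\kappa(I)=0$ and

$$\kappa(SM)=\kappa(M),\qquad \kappa(P_CM)=\kappa(M)+\omega(M),\qquad \kappa\big((1-t)M+t\tilde M\big)=(1-t)\kappa(M)+t\kappa(\tilde M).$$

**Algorithm 2.** Fix $m\ge1$ and a sequence $\{M_n\}$ of schemes of depth at most $m$, each having $P_C$ as its last operation. Given $x_0\in C$, compute

$$x_{n+1}=M_nx_n .$$

Algorithm 1 is of this form, with $m=7$. If a scheme already maps $C$ into $C$, a final projection can be added without changing the iterates or the polynomial.

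Write $\pi^{(n)},\theta_n,\omega_n,\delta_n,\kappa_n$ for the quantities attached to $M_n$. Then

$$\delta_n\le\omega_n\le\min\{\theta_n,\kappa_n\}. \tag{5}$$

Let $\sigma_n=1$ if $\omega_n>\frac12$ and $\sigma_n=0$ otherwise, and put $N_n=\sum_{i<n}\sigma_i$. The coefficients of $\pi^{(n)}$ whose index has parity different from $\sigma_n$ sum to $\min\{\omega_n,1-\omega_n\}\le2\delta_n$.

**Lemma 4.** *Let $\rho(x)=\|x-S^2x\|$.*

*(i) The function $\rho$ is $2$-Lipschitz and $\rho(Sx)\le\rho(x)$. Moreover, $\rho(S^ix)\le2\|x-p\|/\sqrt{i+1}$ for $p\in\Omega$ and $i\ge0$.*

*(ii) The mapping $S$ is an isometry on $F(S^2)$. If $c\in F(S^2)$ and $t\in[0,1]$, then $S((1-t)c+tSc)=(1-t)Sc+tc$.*

**Proof.** (i) The first two claims follow from nonexpansiveness. Let $g=\nabla f(x)$ and $g'=\nabla f(Sx)$, so that $x-S^2x=2(g+g')$. By (3),

$$f(x)-f(Sx)\ge2\langle g',g\rangle+\tfrac12\|g-g'\|^2=\tfrac18\rho(x)^2 .$$

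Summing along the orbit gives $(i+1)\rho(S^ix)^2\le8f(x)\le4\|x-p\|^2$.

(ii) For $c,c'\in F(S^2)$ we have $\|c-c'\|\le\|Sc-Sc'\|\le\|c-c'\|$. The point $S((1-t)c+tSc)$ lies within $t\|c-Sc\|$ of $Sc$ and within $(1-t)\|c-Sc\|$ of $c$. In a Hilbert space, the only such point is $(1-t)Sc+tc$. $\square$

**Lemma 5.** *Let $x\in C$ and $p\in\Omega$. Put $\ell(M)=\|x-p\|^2-\|Mx-p\|^2\ge0$ and $h=\min\{d(S^kx,C): k\le m,\ k\text{ odd}\}$. Every scheme $M$ of depth at most $m$ satisfies*

$$\sum_k\pi_k\|Mx-S^kx\|^2\le m\,\ell(M), \tag{6}$$

$$\kappa(M)\,h^2\le m^2\ell(M), \tag{7}$$

$$\|Mx-x\|\le2\theta(M)\|x-p\|. \tag{8}$$

**Proof.** We have $\ell(SM)\ge\ell(M)$ and, by (2),

$$\ell(P_CM)\ge\ell(M)+\|P_CMx-Mx\|^2. \tag{9}$$

For $z=(1-t)Mx+t\tilde Mx$, expanding the squares gives

$$\ell\big((1-t)M+t\tilde M\big)=(1-t)\big[\ell(M)+\|z-Mx\|^2\big]+t\big[\ell(\tilde M)+\|z-\tilde Mx\|^2\big]. \tag{10}$$

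We show by induction that (6) holds with the factor $j$ for schemes of depth at most $j$. This is clear for $I$, and it passes from $M$ to $SM$ by nonexpansiveness. If it holds for $M$, the Minkowski and Cauchy–Schwarz inequalities give, for every $z$,

$$\sum_k\pi_k\|z-S^kx\|^2\le\Big(\|z-Mx\|+\sqrt{j\,\ell(M)}\Big)^2\le(j+1)\big[\ell(M)+\|z-Mx\|^2\big].$$

Together with (9) and (10), this settles the other two operations.

Next we show that $\kappa(M)h^2\le jm\,\ell(M)$ for depth at most $j\le m$. The bound passes to $SM$ and, by (10), to convex combinations. For a projection, $P_CMx\in C$ and (6) give $\omega(M)h^2\le m\,\ell(P_CM)$. Adding this to the inductive bound and using (9) completes the induction and proves (7).

Finally, (8) is trivial for $I$, and it holds for $SM$ because $\theta(SM)=1$. It passes to $P_CM$ because $x\in C$, and to convex combinations by the triangle inequality. $\square$

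Consider the nested sets

$$\Omega\ \subset\ Z_1=\{c\in Z_0:Sc\in C\}\ \subset\ Z_0=C\cap F(S^2).$$

Note that $S$ maps $Z_1$ into itself.

**Lemma 6.** *For $b\in Z_0$ and $c\in Z_1$, the iterates of Algorithm 2 satisfy*

$$\|x_{n+1}-b\|\le\|x_n-b\|+2\kappa_n\|b-Sb\|, \tag{11}$$

$$\|x_{n+1}-S^{\sigma_n}c\|\le\|x_n-c\|+2\delta_n\|c-Sc\|. \tag{12}$$

**Proof.** For a scheme $M$, put $b_M=(1-\omega(M))b+\omega(M)Sb$. We claim that

$$\|Mb-b_M\|\le\kappa(M)\,d(Sb,C). \tag{13}$$

This holds for $I$ and passes to convex combinations. It passes to $SM$ because $Sb_M=b_{SM}$ by Lemma 4(ii). For a projection, $b_{P_CM}=b_M$, and the convexity of $d(\cdot,C)$ gives

$$\|P_CMb-b_M\|\le\|Mb-b_M\|+d(b_M,C)\le(\kappa(M)+\omega(M))\,d(Sb,C).$$

This proves (13). With (5) it yields $\|M_nb-b\|\le2\kappa_n\|b-Sb\|$. Applied to $c$, it yields $M_nc=(1-\omega_n)c+\omega_nSc$, so $\|M_nc-S^{\sigma_n}c\|\le2\delta_n\|c-Sc\|$. Since $M_n$ is nonexpansive, (11) and (12) follow. $\square$

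In particular, $\{\|x_n-p\|\}$ is nonincreasing for every $p\in\Omega$. Fix such a $p$ and put

$$R=\|x_0-p\|,\qquad \ell_n=\|x_n-p\|^2-\|x_{n+1}-p\|^2 .$$

Then $\sum\ell_n\le R^2$. Although the residual of $S$ need not tend to zero, that of $S^2$ does.

**Lemma 7.** *If $\sum\theta_n=\infty$, the iterates of Algorithm 2 satisfy $\|x_n-S^2x_n\|\to0$.*

**Proof.** Choose $k_n\in\{1,\dots,m\}$ with $\pi^{(n)}_{k_n}\ge\theta_n/m$. By (6),

$$\theta_n\|x_{n+1}-S^{k_n}x_n\|^2\le m^2\ell_n,\qquad(1-\theta_n)\|x_{n+1}-x_n\|^2\le m\ell_n. \tag{14}$$

Call $n$ *long* if $\theta_n\ge\frac12$, and *short* otherwise. Let $j_n=k_n$ for long $n$ and $j_n=0$ for short $n$, and put $\eta_n=\|x_{n+1}-S^{j_n}x_n\|$. Then $\eta_n^2\le2m^2\ell_n\to0$. For short $n$, (8) and (14) also give

$$\eta_n\le2R\theta_n,\qquad\theta_n\|x_n-S^{k_n}x_n\|^2\le4m^2\ell_n. \tag{15}$$

Fix $\varepsilon>0$ and an integer $J\ge1$ with $2R/\sqrt{J+1}\le\varepsilon$. Let $B$ be the set of short indices with $\rho(x_n)\ge2\varepsilon$. For $n\in B$, Lemma 4(i) gives

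$$2\varepsilon\le\rho(S^{Jk_n}x_n)+2\|x_n-S^{Jk_n}x_n\|\le\varepsilon+2J\|x_n-S^{k_n}x_n\| .$$

By (15), $\sum_{n\in B}\theta_n<\infty$ and $\sum_{n\in B}\eta_n<\infty$. In particular, infinitely many indices lie outside $B$.

For large $n$, let $\bar n$ be the largest index such that $[\bar n,n)$ contains exactly $J$ indices outside $B$. Then $\bar n\to\infty$, and hence $E_n=\sum_{\bar n\le i<n}\eta_i\to0$. By nonexpansiveness,

$$\|x_n-S^{j_i+\dots+j_{n-1}}x_i\|\le E_n\qquad(\bar n\le i<n).$$

If all of the $J$ indices are long, take $i=\bar n$. The exponent is then at least $J$, so $\rho(x_n)\le\varepsilon+2E_n$. Otherwise, one of these indices $i$ is short, hence $\rho(x_i)<2\varepsilon$, and so $\rho(x_n)\le2\varepsilon+2E_n$. Thus $\limsup\rho(x_n)\le2\varepsilon$ for every $\varepsilon>0$. $\square$

**Lemma 8.** *Assume $\sum\theta_n=\infty$. Put $r_n=\|x_n-Sx_n\|$ and $h_n=d(Sx_n,C)\le r_n$.*

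*(i) For every $\varepsilon>0$, $\ \sum_{n:\,r_n\ge\varepsilon}\delta_n<\infty$ and $\sum_{n:\,h_n\ge\varepsilon}\kappa_n<\infty$.*

*(ii) If $x_{n_k}\rightharpoonup b$ with $n_k\to\infty$, then $b\in Z_0$. If also $h_{n_k}\to0$, then $b\in Z_1$. If $r_{n_k}\to0$, then $b\in\Omega$.*

**Proof.** (i) By Lemma 7, $m\rho(x_n)\le\varepsilon/4$ for large $n$. For $k\le m$, the point $S^kx_n$ is then within $\varepsilon/4$ of $x_n$ if $k$ is even, and within $\varepsilon/4$ of $Sx_n$ if $k$ is odd. If $r_n\ge\varepsilon$, (6) gives

$$\frac{\varepsilon^2}{4}\delta_n\le\sum_{k\text{ even},\ l\text{ odd}}\pi^{(n)}_k\pi^{(n)}_l\|S^kx_n-S^lx_n\|^2\le2\sum_k\pi^{(n)}_k\|x_{n+1}-S^kx_n\|^2\le2m\ell_n .$$

If $h_n\ge\varepsilon$, (7) gives $\kappa_n\varepsilon^2/4\le m^2\ell_n$. Both claims follow by summation.

(ii) The mapping $(x,y)\mapsto(Sy,Sx)$ is nonexpansive on $H_1\times H_1$, and it moves $(x_n,Sx_n)$ by $\rho(x_n)\to0$. Let $b'$ be a weak cluster point of $\{Sx_{n_k}\}$. Lemma 2(i) gives $b'=Sb$ and $b=Sb'$. Since $C$ is weakly closed, $b\in Z_0$. The other two claims follow from the weak lower semicontinuity of $d(\cdot,C)$ and of the norm. $\square$

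**Theorem 1.** *Let the SFP be consistent, and let $\{x_n\}$ be generated by Algorithm 2 with $\sum\theta_n=\infty$. Then there is $c\in F(S^2)$ such that*

$$x_n-S^{N_n}c\rightharpoonup0 .$$

*If, in addition, $\liminf\|x_n-Sx_n\|=0$, then $\{x_n\}$ converges weakly to a point of $\Omega$.*

**Proof.** *Case 1: $\liminf h_n>0$.* By Lemma 8(i), $\sum\kappa_n<\infty$. By (11), $\lim\|x_n-b\|$ exists for every $b\in Z_0$. Lemmas 8(ii) and 2(ii) show that $x_n\rightharpoonup b$ for some $b\in Z_0$. By (5), $\omega_n\to0$, so $N_n$ is eventually a constant $N$. Take $c=S^Nb$.

In the remaining cases $\liminf h_n=0$. Consider any weakly convergent subsequence $x_{n_k}\rightharpoonup b\in Z_0$. Lemmas 3 and 8(i) provide $n_k'\ge n_k$ such that

$$h_{n'_k}\to0,\qquad\sum_{n_k\le i<n_k'}\kappa_i\to0. \tag{16}$$

Passing to a subsequence, we may assume that $x_{n_k'}\rightharpoonup c\in Z_1$. We claim that

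$$\text{if }\|x_{n_k}-c\|\text{ and }\|x_{n_k'}-c\|\text{ have the same limit }L,\text{ then }b=c. \tag{17}$$

Indeed, (11) and (16) give $\|x_{n_k'}-b\|\le\|x_{n_k}-b\|+o(1)$. Squaring and using (4), we obtain $L^2+\|b-c\|^2\le L^2-\|b-c\|^2$.

*Case 2: $\liminf r_n=0$.* A second use of Lemmas 3 and 8(i) provides $n_k''\ge n_k'$ such that

$$r_{n_k''}\to0,\qquad\sum_{n_k'\le i<n_k''}\delta_i\to0 .$$

We may assume that $x_{n_k''}\rightharpoonup q\in\Omega$. Let $L=\lim\|x_n-q\|$. Iterating (12) gives

$$\|x_{n_k''}-w_k\|\le\|x_{n_k'}-c\|+o(1),\qquad\text{where }w_k\in\{c,Sc\}.$$

By (4), the square of the left side is at least $L^2+o(1)$, while the square of the right side tends to $L^2-\|c-q\|^2$. Hence $c=q$. Now (17) applies and gives $b=q\in\Omega$.

Thus every weak cluster point lies in $\Omega$. By Lemma 2(ii), $\{x_n\}$ converges weakly to a point of $\Omega$, which proves both assertions in this case.

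*Case 3: $\liminf h_n=0<\liminf r_n$.* By Lemma 8(i), $\sum\delta_n<\infty$. By (12),

$$\lim_{n\to\infty}\|x_n-S^{N_n}z\|\ \text{ exists for every }z\in Z_1. \tag{18}$$

By (5) and (16), $N_{n_k'}=N_{n_k}$ for large $k$, and we may assume that the parity of this number does not depend on $k$. Choose $z\in\{c,Sc\}$ with $S^{N_{n_k}}z=c$. Then (18) and (17) give $b=c$.

Consequently, every subsequence has a further subsequence along which $x_n-S^{N_n}z\rightharpoonup0$ for some $z\in Z_1$. Suppose that $z$ and $z'$ both arise in this way. By (18), the sequence

$$\|x_n-S^{N_n}z\|^2-\|x_n-S^{N_n}z'\|^2$$

converges. By (4) and Lemma 4(ii), its limit is $-\|z-z'\|^2$ along one subsequence and $\|z-z'\|^2$ along the other. Hence $z=z'$, and $x_n-S^{N_n}z\rightharpoonup0$ along the whole sequence. $\square$

We now come to the main result.

**Theorem 2.** *For a sequence of schemes $\{M_n\}$ as in Algorithm 2, the following are equivalent.*

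*(i) $\sum_n\big(1-\pi^{(n)}(-1)^2\big)=\infty$, that is, $\sum\delta_n=\infty$.*

*(ii) For every consistent SFP in real Hilbert spaces and every $x_0\in C$, the iterates converge weakly to a point of $\Omega$.*

*(iii) The iterates converge to a point of $\Omega$ whenever $H_1=H_2=\mathbb R^2$, $Q=\{0\}$, $C$ is a closed strip symmetric about the origin, and $x_0\in C$.*

**Proof.** Assume (i). By (5), $\sum\theta_n=\infty$, and Lemma 8(i) forces $\liminf r_n=0$. Theorem 1 gives (ii), which clearly implies (iii).

It remains to disprove (iii) when $\sum\delta_n<\infty$. Fix $N\ge1$ with $\sum_{n\ge N}\delta_n\le1/32$. For $s\in(-1,0)$ and $a\ge0$, take

$$A=\operatorname{diag}\Big(1,\sqrt{(1-s)/2}\Big),\quad Q=\{0\},\quad C=\{\xi\in\mathbb R^2:|\xi_1-\xi_2|\le a\},\quad x_0=(1,1).$$

Then $\|A\|=1$, $S=\operatorname{diag}(-1,s)$ and $\Omega=\{0\}$.

*Choice of $s$ and $a$.* For $a=0$ all operations are linear, and $x_N=q(s)(1,1)$ for a polynomial $q$. The convex set $\{\xi:\xi_2\ge|\xi_1|,\ \xi_1+\xi_2>0\}$ contains $x_0$. It is invariant under $\operatorname{diag}(-1,2)$ and under the projection onto the diagonal. Hence $q(2)>0$, so $q$ is not the zero polynomial. Fix $s\in(-1,0)$ with $q(s)\ne0$.

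The point $x_N$ depends continuously on $a$, is nonzero at $a=0$, and has norm at most $\sqrt2$. We can therefore fix $a>0$ with $\|x_N\|=4a$. One coordinate of $x_N$ then exceeds $2a$ in absolute value. Since $x_N\in C$, one of the points $\pm x_N$ belongs to

$$E=\{\xi:\xi_1\ge a,\ \xi_2\ge0\}.$$

*A comparison sequence.* The convex set $E$ is invariant under $-S=\operatorname{diag}(1,|s|)$. It is also invariant under $P_C$. Indeed, if $\xi\in E$ and $\xi_1-\xi_2>a$, then

$$P_C\xi=\tfrac12(\xi_1+\xi_2+a,\ \xi_1+\xi_2-a)\in E .$$

If $\xi\in E$ and $\xi_2-\xi_1>a$, then

$$P_C\xi=\tfrac12(\xi_1+\xi_2-a,\ \xi_1+\xi_2+a)\in E .$$

Let $M'$ denote the scheme $M$ with $S$ replaced by $-S$. Choose $\epsilon_N=\pm1$ with $x_N'=\epsilon_Nx_N\in E$, and put $x_{n+1}'=M_n'x_n'$. Then $x'_n\in E$ and $a\le\|x_n'\|\le4a$ for all $n\ge N$.

For every scheme $M$, every $x\in\mathbb R^2$ and $\sigma\in\{0,1\}$,

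$$\|Mx-(-1)^\sigma M'x\|\le2\|x\|\sum_{k\not\equiv\sigma\ (\mathrm{mod}\ 2)}\pi_k. \tag{19}$$

This is clear for $I$ and passes to convex combinations. Since $S$ and $P_C$ are odd and nonexpansive, it passes to $P_CM$ with the same $\sigma$, and to $SM$ with $\sigma$ replaced by $1-\sigma$.

Put $\epsilon_{n+1}=(-1)^{\sigma_n}\epsilon_n$. Each $M_n$ is odd and nonexpansive, so (19) gives

$$\|x_{n+1}-\epsilon_{n+1}x'_{n+1}\|\le\|x_n-\epsilon_nx_n'\|+16a\,\delta_n .$$

Thus $\|x_n-\epsilon_nx_n'\|\le a/2$, and $\|x_n\|\ge a/2$ for all $n\ge N$. Hence (iii) fails. $\square$

**Corollary 1.** *Let $\alpha_n,\beta_n,\gamma_n\in[0,1]$. Algorithm 1 converges weakly to a solution, for every consistent SFP and every $x_0\in C$, if and only if*

$$\sum_{n=0}^\infty\big[\gamma_n(1-\gamma_n)+\alpha_n\beta_n(1-\alpha_n\beta_n)\big]=\infty. \tag{20}$$

*The conclusions of Theorem 1 hold for Algorithm 1 whether or not (20) is satisfied.*

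**Proof.** Here

$$\pi^{(n)}(s)=s\,(1-\gamma_n+\gamma_ns)(1-\alpha_n\beta_n+\alpha_n\beta_ns), \tag{21}$$

so $\theta_n=1$. If $g_n$ and $g_n'$ denote the two summands in (20), then $4\delta_n=1-(1-4g_n)(1-4g_n')$. Hence $\max\{g_n,g_n'\}\le\delta_n\le g_n+g_n'$, and Theorems 1 and 2 apply. $\square$

The strong convergence result of [6] (Theorem 6) extends to the same parameters. Its hypothesis is Condition (A) of Senter and Dotson [19].

**Corollary 2.** *Let the SFP be consistent and $\sum\delta_n=\infty$. Suppose that $\|x-P_CSx\|\ge\varphi(d(x,\Omega))$ for $x\in C$, where $\varphi$ is nondecreasing and positive on $(0,\infty)$. Then Algorithm 2 converges strongly to a point of $\Omega$.*

**Proof.** We have $\|x_n-P_CSx_n\|\le r_n$ and $\liminf r_n=0$, so $\liminf d(x_n,\Omega)=0$. Distances to points of $\Omega$ are nonincreasing, so $\|x_i-x_j\|\le2d(x_n,\Omega)$ for $i,j\ge n$. Thus $\{x_n\}$ is a Cauchy sequence, and its limit lies in $\Omega$. $\square$

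We next fix the problem and let the parameters vary. Define the subspace

$$W=\{e\in H_1:\ A^*Ae=\|A\|^2e\ \text{ and }\ \langle Ae,\cdot\rangle\text{ is constant on }Q\}.$$

**Theorem 3.** *For a consistent SFP, $F(S^2)=A^{-1}Q+W$, and the following are equivalent.*

*(i) $C\cap(A^{-1}Q+W)=\Omega$.*

*(ii) Every instance of Algorithm 2 with $\sum\theta_n=\infty$ converges weakly to a point of $\Omega$, for every $x_0\in C$.*

*(iii) Algorithm 1 converges weakly to a point of $\Omega$ for all parameter sequences in $(0,1)$ and every $x_0\in C$.*

*These conditions hold if $Q$ is not contained in a closed hyperplane, or if $\|A\|^2$ is not an eigenvalue of $A^*A$.*

**Proof.** Dividing both $A$ and $Q$ by $\|A\|$, we may assume that $\|A\|=1$. If $Ap\in Q$ and $e\in W$, then $P_Q(Ap\pm Ae)=Ap$, so $S(p\pm e)=p\mp e$.

Conversely, let $S^2c=c$, and write $c=p+e$ and $Sc=p-e$. By Lemma 4(ii), $Sp=p$, so $Ap\in Q$. By (1), $e=A^*(I-P_Q)Ac$, and therefore

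$$\|e\|\le d(Ap+Ae,Q)\le\|Ae\|\le\|e\| .$$

Equality holds throughout, so $P_Q(Ap+Ae)=Ap$ and $A^*Ae=e$. The same argument for $Sc$ gives $P_Q(Ap-Ae)=Ap$. Thus $\langle Ae,y-Ap\rangle=0$ for all $y\in Q$, and $e\in W$. This proves the formula for $F(S^2)$ and shows that (i) means $Z_0=\Omega$.

Assume (i), and take $c$ from Theorem 1. One of the points $c$, $Sc$ is a weak cluster point of $\{x_n\}$, so it lies in $Z_0=\Omega$. Hence $c=Sc\in\Omega$, which proves (ii). Since $\theta_n=1$ for Algorithm 1, (ii) implies (iii).

If (i) fails, start from $x_0=b\in Z_0\setminus\Omega$. In Algorithm 1 we have $\kappa_n=\omega_n$. By (21), $\sum\kappa_n$ can be made arbitrarily small by taking $\gamma_n$ close to $1$ and $\alpha_n\beta_n$ close to $0$. Then (11) gives $\sup_n\|x_n-b\|<d(b,\Omega)$, so (iii) fails.

Finally, each of the last two hypotheses forces $W=\{0\}$, and hence (i). $\square$

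## 4. Examples

**Example 1.** Put $T_\lambda=P_C[(1-\lambda)I+\lambda S]$ for $\lambda\in[0,1]$. This is the CQ mapping with step size $2\lambda/\|A\|^2$. Theorem 2 gives the following necessary and sufficient conditions for weak convergence to a solution on all consistent problems.

| Procedure | $\pi^{(n)}(-1)$ | Condition |
|---|---|---|
| $x_{n+1}=T_{\lambda_n}x_n$ | $1-2\lambda_n$ | $\sum\lambda_n(1-\lambda_n)=\infty$ |
| $x_{n+1}=(1-\alpha_n)x_n+\alpha_nT_{\lambda_n}x_n$ | $1-2\alpha_n\lambda_n$ | $\sum\alpha_n\lambda_n(1-\alpha_n\lambda_n)=\infty$ |
| Algorithm 1 | $-(1-2\gamma_n)(1-2\alpha_n\beta_n)$ | (20) |
| Algorithm 1 with $S$ replaced by $T_1$ (the procedure of [4] at the limit step size) | $-(1-2\gamma_n)(1-2\alpha_n\beta_n)$ | (20) |

The first two rows have the familiar Krasnosel'skii–Mann form. In the third, one may take $\gamma_n=1/(n+2)$ with arbitrary $\alpha_n,\beta_n$, or $\alpha_n\beta_n=1-1/(n+2)$ with arbitrary $\gamma_n$.

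For the CQ algorithm at the limit step size, $x_{n+1}=T_1x_n$, we have $N_n=n$. By Theorem 1, the even and odd iterates converge weakly to points $c$ and $Sc$ of $C$. By Lemma 4(ii), $(x_n+x_{n+1})/2$ then converges weakly to a solution. If $W=\{0\}$, so does $x_n$ itself. This includes the test problem of [6], where $Q$ is a ball.

**Example 2.** We show that (20) implies neither $\|x_n-Sx_n\|\to0$ nor $d(Ax_n,Q)\to0$. In particular, weak convergence cannot be replaced by strong convergence in Corollary 1.

Hundal [20] constructed in $\ell^2$ a closed convex cone $K$, a closed hyperplane $L$ through the origin with $K\cap L=\{0\}$, and a sequence $w_{n+1}=P_KP_Lw_n$ that converges to $0$ weakly but not in norm. We may assume that $w_0\in K$. Both $\|w_n\|$ and $\|P_Lw_n\|$ tend to some $r>0$, and $P_Lw_n\rightharpoonup0$.

Fix $\varepsilon>0$ with $\varepsilon(2+\|w_0\|)\le r/2$. Successive orthogonalization gives indices $n_1<n_2<\cdots$ and an orthonormal sequence $\{e_j\}$ in $L$ such that

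$$\|P_Lw_{n_j}-re_j\|\le2^{-j}\varepsilon .$$

Let $V$ be the closed span of the $e_j$ with $j$ even, and take

$$C=K,\qquad Q=\{0\},\qquad A=P_V+2^{-1/2}P_{L^\perp},\qquad x_0=w_0 .$$

Then $\|A\|=1$ and $\Omega=\{0\}$. The mapping $S$ equals $-I$ on $V$, $I$ on $L\cap V^\perp$, and $0$ on $L^\perp$. By (21), Algorithm 1 reads

$$x_{n+1}=P_K(P_Lx_n-\mu_nP_Vx_n),\qquad\mu_n=1-\pi^{(n)}(-1)\ge0 .$$

At the indices $n=n_j$ with $j$ odd, take $\alpha_n=\beta_n=\gamma_n=\frac12$. Then $\mu_n=1$ at these indices, and (20) holds. At all other indices, take parameters in $(0,1)$ with $\gamma_n$ so close to $1$ and $\alpha_n\beta_n$ so close to $0$ that the corresponding $\mu_n$ sum to at most $\varepsilon$. Each step is nonexpansive, so

$$\|x_n-w_n\|\le\sum_{i<n}\mu_i\|P_Vw_i\|\le\varepsilon(1+\|w_0\|).$$

For even $j$ it follows that $\|P_Vx_{n_j}\|\ge r/2$. Therefore

$$d(Ax_{n_j},Q)\ge r/2,\qquad\|x_{n_j}-Sx_{n_j}\|\ge r\qquad(j\text{ even}).$$

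Nevertheless, $x_n\rightharpoonup0$ by Corollary 1.

## 5. Conclusions

The partially projective algorithm of [6] converges weakly to a solution on all consistent problems exactly when its parameters satisfy (20). On a given consistent problem, it does so for all parameters exactly when $C\cap(A^{-1}Q+W)=\Omega$. In both statements, the only obstruction is an orbit of $S$ of period two.

The same polynomial test decides the question for every instance of Algorithm 2, wherever its inner projections are placed. The results do not cover inconsistent problems, inertial terms or anchoring terms. The sufficiency proof uses the uniform bound on the depth, and we leave open whether this bound can be removed.
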